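# A Reflected Second-Order Proximal Algorithm for Consensus Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The second-order proximal algorithm (SoPro) of Wu, Qu and Lu converges linearly when the local costs are convex and smooth and their sum is locally restricted strongly convex. We show that a Polyak–Łojasiewicz inequality for the sum, on one sublevel set, can replace both convexity assumptions. We then move the expansion point of the quadratic model from $x^k$ to $2x^k-x^{k-1}$, which requires no additional gradient, Hessian or message. For convex costs, the reflected algorithm admits every penalty parameter under a condition that each node can meet on its own. Its linear rate has time constant $O(\kappa+\chi)$, where $\kappa$ and $\chi$ are the condition numbers of the problem and the network, whereas the original guarantee is of order at least $\kappa^2+\chi$. With Lipschitz Hessians, a predetermined parameter schedule reduces this to $O(\sqrt{\kappa\chi}+\chi)$, and gives a global $O(1/k^2)$ rate without quadratic growth. An example shows that the unreflected algorithm can cycle under the node-wise condition.**

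***Index Terms*—consensus optimization, second-order method, proximal algorithm, Polyak–Łojasiewicz inequality, acceleration.**

## I. Introduction

In consensus optimization, the nodes of a network minimize the sum of their private costs by exchanging messages with neighbors. This paper studies Newton-type methods in which each node solves one linear system and broadcasts one vector per iteration.

Such methods include DQM [2], ESOM-0 [3] and the Newton variant of DRUID [4], whose linear rates assume strong convexity. Wu, Qu and Lu [1] introduced SoPro and proved linear convergence for convex smooth costs whose sum is only locally restricted strongly convex. Their parameter condition involves the reciprocal of a convexity constant of the whole problem, and their contraction factor is in general no better than $1-16/\kappa^2$. The framework of [5] and the stochastic version in [6] retain restricted strong convexity for their linear rates. Recently, Ou and Lu [7] obtained sublinear convergence to stationarity for a nonconvex framework containing SoPro. Their linear rate under the Polyak–Łojasiewicz (PL) inequality concerns a first-order branch of that framework; see also [8].

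Faster rates are known by other means. The regularized Newton methods in [9], [10] use inner consensus loops, and [9] also transmits Hessian estimates and assumes bounded iterates. Accelerated first-order methods need $O(\sqrt{\kappa\chi}\log(1/\varepsilon))$ exchanges when every cost is strongly convex [11], and an additional logarithmic factor in [12], where only the sum is. Accelerated rates are also available for primal-dual methods with exact proximal steps [13], [14].

We analyze SoPro together with a reflected variant, R-SoPro, and obtain the following.

1) Both algorithms converge linearly if the sum satisfies the PL inequality on one sublevel set. The costs may be nonconvex and the minimizer need not be unique (Theorem 1).
2) For convex costs, R-SoPro needs no global constant. Its parameters can even be found by a local test (Corollary 1).
3) For convex costs and fixed parameters, R-SoPro needs $O((\kappa+\chi)\log(1/\varepsilon))$ iterations, and fewer if the Hessians vary little (Corollary 2).
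4) If the Hessians are also Lipschitz, a parameter schedule gives $O((\sqrt{\kappa\chi}+\chi)\log(1/\varepsilon))$ iterations plus a term independent of $\varepsilon$. Without quadratic growth it gives $O(\varepsilon^{-1/2})$ iterations (Theorem 2).

To our knowledge, item 4 provides the first global accelerated rates for a method with one local Newton step and one vector exchange per iteration.

Several ingredients are borrowed. Evaluation at $2x^k-x^{k-1}$ comes from Malitsky's reflected gradient method [15]. Adding a residual to the augmented Lagrangian follows Prox-PDA [16], and monotonicity of such residuals is classical for exact ADMM [17]. The schedule draws on the varying steps of [14], the regularization scale of [18] and restarts under growth conditions [19]. Cycles on roots of unity were used for the heavy-ball method in [20].

Section II states the problem and Section III the algorithm. Section IV contains the convergence results, Section V the example, and Section VI the conclusion. Proofs are in the Appendix.

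*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_A^2=x^TAx$, and $\otimes$ for the Kronecker product. For $\mathbf x=(x_1^T,\dots,x_N^T)^T\in\mathbb R^{Nd}$, we set $\bar x=\frac1N\sum_ix_i$ and $\tilde{\mathbf x}=\mathbf x-\mathbf 1_N\otimes\bar x$. The consensus subspace is $S=\{\mathbf x:\tilde{\mathbf x}=\mathbf 0\}$.

## II. Problem Formulation

### A. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $N\ge2$ nodes, with neighbor sets $\mathcal N_i$ and edge weights $p_{ij}=p_{ji}>0$. Let $P$ be its weighted Laplacian and $W=P\otimes I_d$. Then $W\succeq0$ and $\mathrm{Null}(W)=S$. We denote the smallest nonzero eigenvalue of $W$ by $\lambda_W$ and put $\chi=\lambda_{\max}(W)/\lambda_W$.

### B. Distributed Optimization

Node $i$ holds $f_i:\mathbb R^d\to\mathbb R$, and the problem is
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x)=\sum_{i\in\mathcal V}f_i(x).\tag{1}$$

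**Assumption 1.** *The optimal set $X^\star$ of (1) is nonempty. Each $f_i$ is twice differentiable, and $-\ell I\preceq\nabla^2f_i(x)\preceq MI$ for all $x$, where $M>0$ and $0\le\ell\le M$.*

The convex case is $\ell=0$. Let $F^\star$ be the optimal value, $\Phi=F-F^\star$, and $f(\mathbf x)=\sum_if_i(x_i)$. Define the Hessian variations
$$\sigma_i=\sup_{x,y}\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le M+\ell,$$
and let $\sigma=\max_i\sigma_i$ and $\Lambda_\sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_N)\otimes I_d$.

For $\mu>0$, we call (1) *$\mu$-PL at level $v$* if
$$\|\nabla F(x)\|^2\ge2N\mu\,\Phi(x)\qquad\text{whenever }\Phi(x)\le v.\tag{2}$$
This is the PL inequality [21] for $F/N$ on a sublevel set. We write $\kappa=M/\mu$.

The assumptions of [1] imply Assumption 1 with $\ell=0$, and they imply (2) at every level. Indeed, there $F$ is convex with a unique minimizer $x^\star$, so its sublevel sets are compact. On each of them, $\langle\nabla F(x),x-x^\star\rangle\ge m\|x-x^\star\|^2$ for some $m>0$. Hence $\Phi(x)\le\|\nabla F(x)\|\|x-x^\star\|\le\|\nabla F(x)\|^2/m$. The converse fails, for example for rank-deficient least squares.

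We measure accuracy by
$$\mathrm{err}(\mathbf x)=\Phi(\bar x)+\tfrac M2\|\tilde{\mathbf x}\|^2,$$
which does not depend on the algorithm parameters.

## III. R-SoPro: Reflected Second-Order Proximal Algorithm

Fix $\rho>0$, a symmetric matrix $D=\mathrm{diag}(D_1,\dots,D_N)$ and $\tau\in\{0,1\}$. Starting from arbitrary $\mathbf x^{-1},\mathbf x^0$ and $\mathbf q^0\in S^\perp$, consider
$$\mathbf w^k=\mathbf x^k+\tau(\mathbf x^k-\mathbf x^{k-1}),\tag{3}$$
$$\nabla f(\mathbf w^k)+\nabla^2f(\mathbf w^k)(\mathbf x^{k+1}-\mathbf w^k)+D(\mathbf x^{k+1}-\mathbf x^k)+\rho W\mathbf x^k+\mathbf q^k=\mathbf 0,\tag{4}$$
$$\mathbf q^{k+1}=\mathbf q^k+\rho W\mathbf x^{k+1}.\tag{5}$$
For $\tau=0$ this is exactly SoPro [1]. We call the case $\tau=1$ R-SoPro. In both cases $\mathbf q^k\in S^\perp$ for all $k$.

**Algorithm 1** SoPro ($\tau=0$) and R-SoPro ($\tau=1$), at node $i$

1. Choose $x_i^{-1},x_i^0$, set $q_i^0=0$, exchange $x_i^0$ with the neighbors, and set $y_i^0=\sum_{j\in\mathcal N_i}p_{ij}(x_i^0-x_j^0)$.
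2. For $k=0,1,\dots$:
   - Set $w_i^k=x_i^k+\tau(x_i^k-x_i^{k-1})$.
   - Set $x_i^{k+1}=w_i^k-(\nabla^2f_i(w_i^k)+D_i)^{-1}\big(\nabla f_i(w_i^k)+D_i(w_i^k-x_i^k)+\rho y_i^k+q_i^k\big)$.
   - Exchange $x_i^{k+1}$ with the neighbors.
   - Set $y_i^{k+1}=\sum_{j\in\mathcal N_i}p_{ij}(x_i^{k+1}-x_j^{k+1})$ and $q_i^{k+1}=q_i^k+\rho y_i^{k+1}$.

Reflection costs one stored vector and $O(d)$ operations per node. It moves only the expansion point, while the proximal term stays centered at $\mathbf x^k$. The Taylor error is then controlled by the *second* difference of the iterates. The analysis shows that the decrease of the optimality residual absorbs such an error on any network.

## IV. Convergence Analysis

### A. Convergence Rate

Throughout, we require $R:=D-\rho W\succ0$ and write
$$r=\lambda_{\min}(R),\qquad\alpha=\lambda_{\max}(D),\qquad\lambda=\rho\lambda_W,\qquad\beta=\frac{M+8\alpha}{\lambda},\qquad\|\cdot\|_*=\|\cdot\|_{R^{-1}}.$$
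Note that $R\preceq\alpha I$, $\lambda\le\alpha$ and $\beta\ge8$. The parameter conditions are
$$\tau=0:\qquad 9\beta\ell+5\beta\sigma^2/r\le r,\tag{6}$$
$$\tau=1:\qquad 9\beta\ell\le r\quad\text{and}\quad R\succeq4\Lambda_\sigma.\tag{7}$$
Neither involves $\mu$. Whenever $9\beta\ell\le r$, we have $\nabla^2f+D\succeq(r-\ell)I\succ0$, so (4) has a unique solution.

Define
$$\Delta^k=\mathbf x^{k+1}-\mathbf x^k,\qquad\mathbf s^k=\nabla f(\mathbf x^k)+\mathbf q^k,\qquad\mathbf e^k=\mathbf s^{k+1}+R\Delta^k,\tag{8}$$
where $\Delta^k$ and $\mathbf e^k$ are defined for $k\ge-1$. For $k\ge0$, (4) and (5) identify $\mathbf e^k$ as the Taylor error:
$$e_i^k=\nabla f_i(x_i^{k+1})-\nabla f_i(w_i^k)-\nabla^2f_i(w_i^k)(x_i^{k+1}-w_i^k),\qquad\|e_i^k\|\le\sigma_i\|x_i^{k+1}-w_i^k\|.\tag{9}$$
The residual, the shifted augmented Lagrangian and the Lyapunov function are
$$\begin{aligned}
E^k&=\|\mathbf s^k\|_*^2+\rho\|\mathbf x^k\|_W^2+\tau\|\mathbf e^{k-1}\|_*^2,\\
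A^k&=f(\mathbf x^k)+\langle\mathbf q^k,\mathbf x^k\rangle+\tfrac\rho2\|\mathbf x^k\|_W^2-F^\star,\\
V^k&=A^k+\beta E^k.
\end{aligned}$$
The first lemma bounds $V^k$ from both sides.

**Lemma 1.** *Under Assumption 1, the following hold for each $k\ge0$.*

*(a) $\mathrm{err}(\mathbf x^k)\le\Phi(\bar x^k)+\frac\beta2E^k\le V^k$.*

*(b) If $\ell=0$, then $V^k\le\sqrt{N\alpha E^k}\,\mathrm{dist}(\bar x^k,X^\star)+\frac98\beta E^k$.*

*(c) If $9\beta\ell\le r$ and (1) is $\mu$-PL at level $V^k$, then $V^k\le(5\alpha/\mu+12\beta)E^k$.*

*Proof.* See Appendix A. □

The second lemma describes one iteration.

**Lemma 2.** *Let Assumption 1 hold and fix $k\ge0$. If $\tau=0$, assume (6). If $\tau=1$, assume $9\beta\ell\le r$ and*
$$\|\mathbf e^k\|_*\le\tfrac14\|\Delta^k-\Delta^{k-1}\|_R.\tag{10}$$
*Then*
$$V^{k+1}\le V^k-\tfrac12E^{k+1},\qquad\|\Delta^k\|_R^2\le2E^{k+1}.\tag{11}$$
*If $\tau=1$ and $\ell=0$, then also $E^{k+1}\le E^k$.*

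*Proof.* See Appendix B. □

**Theorem 1.** *Let Assumption 1 hold, together with (6) if $\tau=0$ or (7) if $\tau=1$. If (1) is $\mu$-PL at level $V^0$, then for all $k\ge0$,*
$$V^{k+1}\le(1-\delta)V^k,\qquad\frac1\delta=\frac{10\alpha}{\mu}+\frac{25(M+8\alpha)}{\rho\lambda_W}.\tag{12}$$
*In particular, $\mathrm{err}(\mathbf x^k)\le(1-\delta)^kV^0$. Moreover, there is $x^\star\in X^\star$ such that $\|x_i^k-x^\star\|$ and $\|q_i^k+\nabla f_i(x^\star)\|$ are $O((1-\delta)^{k/2})$ for every $i$.*

*Proof.* See Appendix C. □

### B. Parameter Selection

As observed in [1], $W\preceq2\,\mathrm{diag}([P]_{11},\dots,[P]_{NN})\otimes I_d$. Thus, for convex costs, (7) holds for every $\rho>0$ if
$$D_i=(2\rho[P]_{ii}+4\hat\sigma_i)I_d\tag{13}$$
with positive $\hat\sigma_i\ge\sigma_i$. The smoothness constant of $f_i$ is one such choice, but it need not be known.

**Corollary 1.** *Let Assumption 1 hold with $\ell=0$, and let (1) be PL at every level, with a constant that may depend on the level. Run R-SoPro with any $\rho>0$ and with (13), starting from arbitrary $\hat\sigma_i>0$. After iteration $k$, let node $i$ double $\hat\sigma_i$ if its Taylor error in (9) satisfies $\|e_i^k\|>\hat\sigma_i\|x_i^{k+1}-w_i^k\|$. Then all $x_i^k$ converge R-linearly to a common point of $X^\star$.*

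*Proof.* See Appendix C. □

The test costs one additional local gradient and no communication. Corollary 1 applies to every problem covered by [1].

To express (12) through $\kappa$ and $\chi$, take
$$D=\alpha I,\qquad\rho=\frac{\alpha}{2\lambda_{\max}(W)},\qquad\text{so that}\qquad r=\frac\alpha2,\quad\beta=16\chi+\frac{2M\chi}{\alpha}.\tag{14}$$
Then (6) and (7) hold for all sufficiently large $\alpha$, also in the nonconvex case. For $\ell=0$, (7) holds as soon as $\alpha\ge8\sigma$. Substituting (14) into (12) gives the following.

**Corollary 2.** *Let Assumption 1 hold with $\ell=0$, run R-SoPro with (14), and let (1) be $\mu$-PL at level $V^0$. Then (12) holds with*
$$\begin{aligned}
1/\delta&\le80\kappa+407\chi&&\text{if }\alpha=8M,\\
1/\delta&\le80\sigma/\mu+60\sqrt{\kappa\chi}+400\chi&&\text{if }\alpha=\max\{8\sigma,\sqrt{\mu M\chi}\}.
\end{aligned}$$

For comparison, consider [1, Theorem 1] with local curvature bounds $m_i=0$ and $M_i=M$. Suppose that $F/N$ is $\mu$-strongly convex with $\mu=\lambda_{\min}(\nabla^2F(x^\star))/N$. The constant $m_\rho$ of [1] is then at most $\mu$, and the parameter condition forces the matrix called $R$ there to exceed $M^2I/(8m_\rho)$. In the minimum defining $\delta$ in [1], the third entry is therefore at most $16/\kappa^2$, and the first is at most $1/\chi$. So that guarantee has $1/\delta\ge\max\{\kappa^2/16,\chi\}$ for all admissible parameters.

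### C. Accelerated Rates

The term $\sigma/\mu$ in Corollary 2 disappears when the Hessians are Lipschitz, because a small residual then implies (10).

**Lemma 3.** *Let Assumption 1 hold with $\ell=0$, let each $\nabla^2f_i$ be $L$-Lipschitz, and run R-SoPro with (14). If $256L^2E^0\le\alpha^3$, then (11) and $E^{k+1}\le E^k$ hold for all $k\ge0$.*

*Proof.* See Appendix D. □

We can thus lower $\alpha$ as the residual falls. Let the nodes start from any common point, so that $\mathbf x^0\in S$, and fix $\bar v>\Phi(\bar x^0)$. Suppose $\Gamma>0$ and $\mu\ge0$ satisfy
$$\sqrt N\,\mathrm{dist}(x,X^\star)\le\min\big\{\Gamma,\sqrt{2\Phi(x)/\mu}\big\}\qquad\text{whenever }\Phi(x)\le\bar v.\tag{15}$$
For $\mu=0$, this minimum and the one in (16) are read as $\Gamma$. In that case (15) holds for some $\Gamma$ whenever $F$ is convex and $X^\star$ is bounded. For $\mu>0$, (15) is quadratic growth, which for convex functions is equivalent to the PL inequality up to a constant factor [21]. We keep the notation $\kappa=M/\mu$.

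Given $v_0\ge\bar v$, define for $j\ge0$
$$v_j=4^{-j}v_0,\qquad\Gamma_j=\min\big\{\Gamma,\sqrt{2v_j/\mu}\big\},\qquad\alpha_j^2=v_j\Big(\frac{M\chi}{\Gamma_j^2}+\frac{12L}{\Gamma_j}\Big).\tag{16}$$
Stage $j$ uses (14) with $\alpha=\alpha_j$, and $\beta_j$ denotes the corresponding $\beta$. The stage starts from the current $(\mathbf x,\mathbf q)$, sets the previous iterate equal to the current one, and performs
$$K_j=\big\lceil130\,(\beta_j+\alpha_j\Gamma_j^2/v_j)\big\rceil$$
iterations of R-SoPro. We take $v_0$ large enough that
$$\alpha_0^2\ge32L\|\mathbf s^0\|,\qquad4\beta_0\|\mathbf s^0\|^2/\alpha_0\le\bar v-\Phi(\bar x^0).\tag{17}$$
This is possible because $\alpha_0^2\ge v_0M\chi/\Gamma^2$. The value of $v_0$ enters the bounds only through a logarithm.

**Theorem 2.** *Let Assumption 1 hold with $\ell=0$, let each $\nabla^2f_i$ be $L$-Lipschitz, and suppose (15) and (17) hold. For $0<\varepsilon\le v_0/4$, the scheduled R-SoPro satisfies $\mathrm{err}(\mathbf x^k)\le\varepsilon$ for all $k\ge K(\varepsilon)$, where $k$ counts iterations over all stages and*
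$$K(\varepsilon)=O\bigg(\sqrt{\frac{M\chi\Gamma^2+L\Gamma^3}{\varepsilon}}+\chi\log\frac{v_0}{\varepsilon}\bigg).\tag{18}$$
*If $\mu>0$, then also*
$$K(\varepsilon)=O\bigg(\big(\sqrt{\kappa\chi}+\chi\big)\log\frac{v_0}{\varepsilon}+\sqrt{\frac{L\Gamma}{\mu}}\bigg).\tag{19}$$
*The hidden constants are absolute.*

*Proof.* See Appendix E. □

Bound (18) is an $O(1/k^2)$ rate for the last iterate. For $\chi\le\kappa$, the coefficient of the logarithm in (19) has the order of the optimal first-order communication complexity for strongly convex costs [11]. Here, however, neither the individual costs nor their sum need be strongly convex. Unlike Corollary 1, the schedule requires bounds on the problem and network constants.

## V. An Example

Condition (6) involves $\lambda_W$ even for convex costs, whereas (7) does not. The next result shows that this difference lies in the algorithms themselves.

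**Proposition 1.** *Take any network, and let $D=\alpha I$ with $\rho\lambda_W\le\alpha$ and $24\rho\lambda_W\alpha<M^2$. Then there are infinitely differentiable, strongly convex, $M$-smooth costs on $\mathbb R^2$ for which SoPro has a periodic trajectory with nonconstant $\mathbf x^k$ and $\mathbf q^0\in S^\perp$.*

*Proof.* See Appendix F. □

On a ring with unit weights, (13) with $\hat\sigma_i=M$ gives $\alpha=4\rho+4M$, while $\lambda_W=2-2\cos(2\pi/N)$. For any fixed $\rho$ and all large $N$, SoPro therefore cycles on some strongly convex problem. With the same parameters, R-SoPro converges linearly on that problem from every starting point.

## VI. Conclusion

A PL inequality on one sublevel set suffices for the linear convergence of SoPro. For convex costs, reflecting the expansion point makes the parameter condition local and the dependence on $\kappa$ linear. With Lipschitz Hessians and a parameter schedule, it yields accelerated rates with one Newton step and one vector exchange per iteration. We have not optimized the numerical constants, and we leave open whether the rates of Theorem 2 can be attained with purely local tuning.

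## Appendix

### A. Proof of Lemma 1

Drop the index $k$ and set $G=f(\mathbf x)-\langle\nabla f(\mathbf x),\tilde{\mathbf x}\rangle-F^\star$. Since $\mathbf q\in S^\perp$,
$$A=G+\langle\mathbf s,\tilde{\mathbf x}\rangle+\tfrac\rho2\|\mathbf x\|_W^2.$$
We use the bounds
$$\lambda\|\tilde{\mathbf x}\|^2\le\rho\|\mathbf x\|_W^2,\qquad\|\mathbf s\|^2\le\alpha\|\mathbf s\|_*^2,\qquad|\langle\mathbf s,\tilde{\mathbf x}\rangle|\le\tfrac12\|\mathbf s\|_*^2+\tfrac\alpha2\|\tilde{\mathbf x}\|^2.$$
Together with $1\le\alpha/\lambda\le\beta/8$, they give
$$V\le G+\tfrac98\beta E.\tag{20}$$
The upper Hessian bound gives
$$\Phi(\bar x)\le G+\tfrac M2\|\tilde{\mathbf x}\|^2.\tag{21}$$
For $y\in\mathbb R^d$, put $t=\sqrt N\|y-\bar x\|$. Expand $f(\mathbf 1_N\otimes y)$ about $\mathbf x$, and use the lower Hessian bound and $\mathbf q\in S^\perp$. This yields
$$G\le\Phi(y)+\|\mathbf s\|\,t+\tfrac\ell2\big(t^2+\|\tilde{\mathbf x}\|^2\big).\tag{22}$$

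(a) By (21),
$$A\ge\Phi(\bar x)-\tfrac12\|\mathbf s\|_*^2-\tfrac{M+\alpha}2\|\tilde{\mathbf x}\|^2\ge\Phi(\bar x)-\tfrac\beta2E.$$
This is the second inequality. The first follows from $\beta E\ge\beta\lambda\|\tilde{\mathbf x}\|^2\ge M\|\tilde{\mathbf x}\|^2$.

(b) In (22), let $y$ be a point of $X^\star$ nearest to $\bar x$, and apply (20).

(c) Let $\nu=\ell+\mu$ and $Z=\|\mathbf s\|^2/(2\nu)+M\|\tilde{\mathbf x}\|^2$. By (21), (22), Young's inequality and $\ell\le M$, every $y$ satisfies
$$\max\{G,\Phi(\bar x)\}\le\Phi(y)+\nu t^2+Z.\tag{23}$$
Choose $y$ to minimize the coercive function $\Phi(y)+2\nu N\|y-\bar x\|^2$. Then $\Phi(y)+2\nu t^2\le\Phi(\bar x)$, so (23) gives $\nu t^2\le Z$. Also $\Phi(y)\le V$ by (a), so (2) applies at $y$. Stationarity gives $\|\nabla F(y)\|^2=16N\nu^2t^2$, and hence $\Phi(y)\le8\nu^2t^2/\mu\le8\nu Z/\mu$. Returning to (23),
$$G\le\frac{10\nu}{\mu}Z\le\frac{5\alpha}\mu\|\mathbf s\|_*^2+10\Big(1+\frac\ell\mu\Big)\beta\rho\|\mathbf x\|_W^2\le\Big(\frac{5\alpha}\mu+10\beta\Big)E,$$
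where the last step uses $9\beta\ell\le r\le\alpha$. Now apply (20). □

### B. Proof of Lemma 2

Write $\Delta=\Delta^k$, $\mathbf x^+=\mathbf x^{k+1}$, and
$$\mathbf g=\nabla f(\mathbf x^+)-\nabla f(\mathbf x^k),\qquad\mathbf u=\mathbf s^{k+1}-\mathbf s^k=\mathbf g+\rho W\mathbf x^+.$$
Also put $b=\|\mathbf e^k\|_*$, $b_-=\|\mathbf e^{k-1}\|_*$ and $a=\|\mathbf u-\mathbf e^k\|_*$.

*Step 1: the residual.* Since $\mathbf s^{k+1}=\mathbf e^k-R\Delta$,
$$\|\mathbf s^{k+1}\|_*^2-\|\mathbf s^k\|_*^2=2\langle\mathbf s^{k+1},R^{-1}\mathbf u\rangle-\|\mathbf u\|_*^2=-2\langle\Delta,\mathbf u\rangle+b^2-a^2.$$
Moreover,
$$\|\mathbf x^+\|_W^2-\|\mathbf x^k\|_W^2\le2\langle W\mathbf x^+,\Delta\rangle.\tag{24}$$
Therefore
$$E^{k+1}-E^k\le-2\langle\Delta,\mathbf g\rangle+\Theta,\qquad\Theta:=b^2-a^2+\tau(b^2-b_-^2).\tag{25}$$

*Step 2: the Taylor error.* We claim that
$$\Theta\le-\tfrac14\|\mathbf u\|_*^2+2(1-2\tau)b^2.\tag{26}$$
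For $\tau=0$, this follows from $\Theta=2\langle\mathbf e^k,R^{-1}\mathbf u\rangle-\|\mathbf u\|_*^2\le2b^2-\frac12\|\mathbf u\|_*^2$.

For $\tau=1$, (8) gives
$$R(\Delta^k-\Delta^{k-1})=(\mathbf e^k-\mathbf u)-\mathbf e^{k-1},$$
so (10) implies $b\le(a+b_-)/4$. With $Y=a^2+b_-^2$, we obtain
$$b^2\le Y/8,\qquad\|\mathbf u\|_*^2\le(a+b)^2\le(5a+b_-)^2/16\le2Y.$$
Hence $\Theta=2b^2-Y\le-\frac34Y\le-\frac14\|\mathbf u\|_*^2-2b^2$, which is (26).

*Step 3: the consensus error.* We have $\mathbf g=B\Delta$ with $B=\int_0^1\nabla^2f(\mathbf x^k+t\Delta)\,dt$. Every eigenvalue $h\in[-\ell,M]$ of $B$ satisfies $h^2\le M|h|\le M(h+2\ell)$. Thus
$$\langle\Delta,\mathbf g\rangle\ge\|\mathbf g\|^2/M-2\ell\|\Delta\|^2.$$
By the Cauchy–Schwarz inequality,
$$\lambda\rho\|\mathbf x^+\|_W^2\le\|\rho W\mathbf x^+\|^2=\|\mathbf u-\mathbf g\|^2\le\Big(\frac M2+4\alpha\Big)\Big(\frac2M\|\mathbf g\|^2+\frac14\|\mathbf u\|_*^2\Big).$$
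Since $M/2+4\alpha=\beta\lambda/2$, combining these bounds with (25) and (26) gives
$$E^{k+1}-E^k\le-\tfrac2\beta\rho\|\mathbf x^+\|_W^2+4\ell\|\Delta\|^2+2(1-2\tau)b^2.\tag{27}$$
In particular, $E^{k+1}\le E^k$ when $\tau=1$ and $\ell=0$.

*Step 4: the augmented Lagrangian.* The lower Hessian bound and (5) give
$$f(\mathbf x^+)-f(\mathbf x^k)\le\langle\nabla f(\mathbf x^+),\Delta\rangle+\tfrac\ell2\|\Delta\|^2,$$
$$\langle\mathbf q^{k+1},\mathbf x^+\rangle-\langle\mathbf q^k,\mathbf x^k\rangle=\langle\mathbf q^{k+1},\Delta\rangle+\rho\|\mathbf x^+\|_W^2-\rho\langle W\mathbf x^+,\Delta\rangle.$$
Adding these and $\rho/2$ times (24), we get
$$A^{k+1}-A^k\le\langle\mathbf s^{k+1},\Delta\rangle+\rho\|\mathbf x^+\|_W^2+\tfrac\ell2\|\Delta\|^2.$$
By (8), $2\langle\mathbf s^{k+1},\Delta\rangle=b^2-\|\mathbf s^{k+1}\|_*^2-\|\Delta\|_R^2$. Adding $\beta$ times (27) and using $1+8\beta\le9\beta$ yields
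$$V^{k+1}-V^k\le-\tfrac12\|\mathbf s^{k+1}\|_*^2-\rho\|\mathbf x^+\|_W^2+\big(\tfrac12+2\beta(1-2\tau)\big)b^2-\tfrac12(r-9\beta\ell)\|\Delta\|^2.$$
If $\tau=1$, the coefficient of $b^2$ is at most $-\frac12$ and the last term is nonpositive. If $\tau=0$, then $b^2\le\sigma^2\|\Delta\|^2/r$ by (9), so the last two terms have a nonpositive sum by (6). In both cases $V^{k+1}\le V^k-\frac12E^{k+1}$.

Finally, (8) gives $\|\Delta\|_R\le\|\mathbf s^{k+1}\|_*+b$. For $\tau=1$, this implies $\|\Delta\|_R^2\le2E^{k+1}$ directly. For $\tau=0$, (6) and $\beta\ge8$ give $b\le\|\Delta\|_R/6$, and the same bound follows. □

### C. Proofs of Theorem 1 and Corollary 1

If $\tau=1$, then $\mathbf x^{k+1}-\mathbf w^k=\Delta^k-\Delta^{k-1}$. By (9) and (7), every $\mathbf y\in\mathbb R^{Nd}$ satisfies
$$\langle\mathbf y,\mathbf e^k\rangle\le\|\mathbf y\|_{\Lambda_\sigma}\|\Delta^k-\Delta^{k-1}\|_{\Lambda_\sigma}\le\tfrac14\|\mathbf y\|_R\|\Delta^k-\Delta^{k-1}\|_R,$$
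which proves (10). So Lemma 2 applies at every iteration, for either value of $\tau$. In particular $V^k\le V^0$, and Lemma 1(c) applies to every iterate. Hence
$$V^k\ge V^{k+1}+\tfrac12E^{k+1}\ge\Big(1+\frac1{10\alpha/\mu+24\beta}\Big)V^{k+1}.$$
This implies (12), because $1+24\beta\le25\beta$.

By (11) and Lemma 1(a), $\|\Delta^k\|_R^2\le2E^{k+1}\le4V^{k+1}/\beta$. Thus $\mathbf x^k$ converges at the stated rate. Its limit has zero error, so it equals $\mathbf 1_N\otimes x^\star$ with $x^\star\in X^\star$. The claim for $\mathbf q^k=\mathbf s^k-\nabla f(\mathbf x^k)$ follows from $\|\mathbf s^k\|_*^2\le E^k$ and smoothness. This proves Theorem 1.

In Corollary 1, node $i$ doubles $\hat\sigma_i$ only when $\hat\sigma_i<\sigma_i$, so there are finitely many doublings. From some iteration $k_0$ on, $D$ is constant and the inequality in (9) holds with $\hat\sigma_i$ in place of $\sigma_i$. By (13), $R\succeq4\,\mathrm{diag}(\hat\sigma_1,\dots,\hat\sigma_N)\otimes I_d\succ0$. The argument above therefore applies with initial state $(\mathbf x^{k_0-1},\mathbf x^{k_0},\mathbf q^{k_0})$. □

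### D. Proof of Lemma 3

By Lemma 2 and induction, it suffices to show that $256L^2E^k\le\alpha^3$ implies (10). Put $t=\sqrt{E^k/\alpha}$, so that $Lt\le\alpha/16$. Under (14), we have $\frac\alpha2I\preceq R\preceq\alpha I$ and $\rho W\preceq\frac\alpha2I$.

From $R\Delta^{k-1}=\mathbf e^{k-1}-\mathbf s^k$ we get $\|\Delta^{k-1}\|_R^2\le2E^k$, and so $\|\Delta^{k-1}\|\le2t$. Next, rewrite (4) as
$$(\nabla^2f(\mathbf w^k)+\alpha I)\Delta^k=-(\mathbf s^k+\rho W\mathbf x^k+\mathbf h),$$
where $\mathbf h=\nabla f(\mathbf w^k)+\nabla^2f(\mathbf w^k)(\mathbf x^k-\mathbf w^k)-\nabla f(\mathbf x^k)$. The terms on the right satisfy
$$\|\mathbf h\|\le\tfrac L2\|\Delta^{k-1}\|^2\le\tfrac18\alpha t,\qquad\|\mathbf s^k\|+\|\rho W\mathbf x^k\|\le\sqrt{3\alpha E^k/2}\le\tfrac54\alpha t.$$
Since $\nabla^2f\succeq0$, it follows that $\|\Delta^k\|\le2t$. Hence $\|\Delta^k-\Delta^{k-1}\|\le4t$, and
$$\|\mathbf e^k\|\le\tfrac L2\|\Delta^k-\Delta^{k-1}\|^2\le\tfrac\alpha8\|\Delta^k-\Delta^{k-1}\|.$$
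Together with $R\succeq\frac\alpha2I$, this gives (10). □

### E. Proof of Theorem 2

Let $V_j,E_j$ be the values of $V,E$ at the start of stage $j$, and $V_j',E_j'$ those at its end, all computed with the parameters of that stage. Put
$$T_j=\frac{\alpha_j\Gamma_j^2}{v_j}=\sqrt{\frac{M\chi\Gamma_j^2+12L\Gamma_j^3}{v_j}}.$$
We prove by induction that
$$V_j\le\min\{\bar v,v_j\},\qquad256L^2E_j\le\alpha_j^3.\tag{28}$$

*Initialization.* At the start of a stage, the previous iterate equals the current one, so $E=2\|\mathbf s\|_*^2+\rho\|\mathbf x\|_W^2$. Since $\mathbf x^0\in S$, we have $E_0\le4\|\mathbf s^0\|^2/\alpha_0$ and $V_0=\Phi(\bar x^0)+\beta_0E_0$. Thus (17) gives (28) for $j=0$.

*Within a stage.* Assume (28). By Lemma 3, the residual is nonincreasing during stage $j$, and summing (11) gives
$$0\le V_j'\le V_j-\tfrac12K_jE_j',\qquad\text{hence}\qquad E_j'\le2v_j/K_j.\tag{29}$$
At the end of the stage, $\Phi(\bar x)\le V_j'\le\min\{\bar v,v_j\}$. So (15) and Lemma 1(b) yield
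$$V_j'\le\Gamma_j\sqrt{\alpha_jE_j'}+\tfrac98\beta_jE_j'.\tag{30}$$

*Between stages.* From $\Gamma_j/2\le\Gamma_{j+1}\le\Gamma_j$ we get $\alpha_j/2\le\alpha_{j+1}\le\alpha_j$ and $\beta_{j+1}\le2\beta_j$. Both $R$ and $\rho$ are proportional to $\alpha$. Hence the change of parameters does not increase $A$, and
$$E_{j+1}\le4E_j',\qquad V_{j+1}\le V_j'+7\beta_jE_j'.\tag{31}$$
Since $K_j\ge14\beta_j$, (29) and (31) show that $V_{j+1}\le V_j\le\bar v$. Using (30) as well,
$$V_{j+1}\le v_j\bigg(\sqrt{\frac{2T_j}{K_j}}+\frac{65\beta_j}{4K_j}\bigg)\le\frac{v_j}4=v_{j+1}.$$
Finally, $Lv_j/\Gamma_j\le\alpha_j^2/12$ by (16), so
$$256L^2E_{j+1}\le\frac{2048L^2v_j}{130\,T_j}\le\frac{2048}{130\cdot144}\alpha_j^3\le\frac{\alpha_j^3}8\le\alpha_{j+1}^3.$$
This proves (28) for $j+1$.

*Counting iterations.* Let $J=\lceil\log_4(v_0/\varepsilon)\rceil$. By (28), (11) and Lemma 1(a), all iterates from stage $J$ on have error at most $\varepsilon$. Since $M\chi/\alpha_j\le T_j$, we have $\beta_j\le16\chi+2T_j$. Therefore
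$$K(\varepsilon):=\sum_{j<J}K_j=O\Big(\chi J+\sum_{j<J}T_j\Big).$$
Using $\Gamma_j\le\Gamma$ and $v_{J-1}>\varepsilon$, and summing a geometric series, we obtain (18).

If $\mu>0$, let $v_*=\mu\Gamma^2/2$. Then
$$\frac{M\chi\Gamma_j^2}{v_j}\le2\kappa\chi,\qquad\frac{\Gamma_j^3}{v_j}=\frac{2\Gamma}\mu\min\Big\{\frac{v_*}{v_j},\Big(\frac{v_j}{v_*}\Big)^{1/2}\Big\}.$$
The square roots of these minima are at most one and decay geometrically on both sides of $v_j=v_*$, so their sum is bounded by an absolute constant. Hence $\sum_{j<J}T_j=O(J\sqrt{\kappa\chi}+\sqrt{L\Gamma/\mu})$, which gives (19). □

### F. Proof of Proposition 1

*The trajectory.* Identify $\mathbb R^2$ with $\mathbb C$, write $\mathrm i$ for the imaginary unit, and let $\lambda=\rho\lambda_W$. Let $\xi$ be a real eigenvector of $P$ for $\lambda_W$. For $t\in\mathbb R$, define $z$ by $1/(z-1)=-\frac12-\mathrm it$. This parametrizes the unit circle without the point $1$. Set
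$$\mathbf x^k=z^k\xi,\qquad\mathbf q^k=\frac{\lambda z}{z-1}\mathbf x^k\in S^\perp.$$
Then (5) holds, and
$$\mathbf x^k=-\big(\tfrac12+\mathrm it\big)\Delta^k,\qquad\rho W\mathbf x^k+\mathbf q^k=-\lambda\big(\tfrac34+t^2+\mathrm it\big)\Delta^k.$$
Consequently (4) holds with $\tau=0$ if, for some $\eta>0$ and all $i,k$,
$$\nabla f_i(x_i^k)=\eta x_i^k,\qquad\nabla^2f_i(x_i^k)\Delta_i^k=(\eta+c)\Delta_i^k,\tag{32}$$
where $c=\lambda(\frac34+t^2+\mathrm it)-\alpha-(\frac12-\mathrm it)\eta$.

First take $\eta=0$ and choose $t$ with $\lambda(\frac34+t^2)=\alpha+\frac M4$, which is possible because $\lambda\le\alpha$. Then
$$\big|c-\tfrac M4\big|^2=\lambda\alpha+\tfrac14\lambda M-\tfrac34\lambda^2\le\lambda\alpha+\tfrac{M^2}{48}<\tfrac{M^2}{16}.$$
By continuity, we can keep $|c-M/4|<M/4$ while choosing $\eta\in(0,M/3]$ and making $z$ a root of unity. The trajectory is then periodic and nonconstant.

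*The costs.* If $\xi_i=0$, let $f_i=\frac\eta2\|\cdot\|^2$. Otherwise, for each of the finitely many distinct points $x_i^k$, define the real-linear map
$$Q_{ik}\,y=\frac M4y+\Big(c-\frac M4\Big)\frac{\Delta_i^k}{\overline{\Delta_i^k}}\,\overline y,$$
where the bar denotes complex conjugation. This map is symmetric, has eigenvalues $\frac M4\pm|c-\frac M4|\in(0,\frac M2)$, and sends $\Delta_i^k$ to $c\Delta_i^k$.

Take a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Choose $r_0>0$ so that the balls of radius $r_0$ about the distinct points $x_i^k$ are disjoint. For $\theta\in(0,1)$, put
$$\varphi_{ik}(y)=\tfrac12\langle y,Q_{ik}y\rangle\,\psi\big(\theta\ln(\|y\|/r_0)\big),\qquad\varphi_{ik}(0)=0.$$
This function is $C^\infty$, equals $\frac12\langle y,Q_{ik}y\rangle$ near $0$, and vanishes for $\|y\|\ge r_0$. The cutoff factor has gradient $O(\theta/\|y\|)$ and Hessian $O(\theta/\|y\|^2)$. Hence $\|\nabla^2\varphi_{ik}-\psi Q_{ik}\|=O(\theta M)$ uniformly in $y$, and this is at most $\eta/2$ for small $\theta$.

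Summing over one period, define
$$f_i(y)=\tfrac\eta2\|y\|^2+\sum_k\varphi_{ik}(y-x_i^k).$$
Then (32) holds, and $\frac\eta2I\preceq\nabla^2f_i\preceq(\frac32\eta+\frac M2)I\preceq MI$ everywhere. □
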